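# On the admissibility of optimal designs with respect to the Berger–Bernardo prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Berger–Bernardo prior depends on the design, and it leads to an optimality criterion which requires no subjective prior distribution. We ask whether the resulting optimal designs are admissible for estimating the parameter of interest. In general they are not, and additional observations can even lower the criterion. In linear models, admissibility is guaranteed if and only if the parameter of interest has flat level sets. In allocation problems with a real parameter of interest, an optimal design is admissible if its standard error varies with the nuisance parameter by a factor $R\le e$. For $R>e$ its variance can be reduced uniformly by at most the factor $(1+\log R)^2/(4\log R)$, and in general models by at most $R^2$. The threshold and both bounds are sharp. Finally, in heteroscedastic polynomial regression and in the EMAX model, all optimal designs can be inadmissible even if the nonlinear parameter is confined to an arbitrarily short interval.

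## 1 Introduction

Optimal designs for nonlinear problems depend on unknown parameters, and Bayesian criteria remove this dependence by averaging with respect to a prior [see Chaloner and Verdinelli (1995)]. An experimenter without a prior may turn to a non-informative one, but the standard choices are computed from the Fisher information and therefore change with the design. For the Jeffreys prior the resulting criterion was studied by Polson (1992) and Firth and Hinde (1997a,b). Burghaus and Dette (2014) introduced its counterpart for models with nuisance parameters, based on the reference prior of Berger and Bernardo (1989, 1992). They derived a necessary condition for optimality and found optimal designs in polynomial, EMAX and compartment models. The difficulty emphasized in this literature is the lack of concavity.

A more basic requirement is that a criterion should never prefer a design to one which is better for all parameter values. For a fixed prior, a more informative experiment has larger expected information [see Lindley (1956)], and monotonicity of this kind is usually taken as an axiom [see Pukelsheim (2006) or Ginebra (2007)]. It is the reason why the search for an optimal design may be restricted to a complete class [see Karlin and Studden (1966), Yang and Stufken (2009) or Dette and Melas (2011)]. Iqbal and Rainforth (2026) describe how it can fail if the data are passed to a decision rule other than the Bayes rule. For design-dependent priors the question does not seem to have been raised. Monotonicity is obvious for the Jeffreys criterion. It also holds in the examples of Burghaus and Dette (2014), where the nuisance parameters belong to the variance and their prior turns out to be free of the design.

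Here we investigate when the Berger–Bernardo criterion selects admissible designs, and how much is lost when it does not. A design can increase this criterion in two ways: by making estimation precise, or by moving prior mass to values of the nuisance parameter at which estimation is easy. Section 2 separates these effects, and Section 3 shows that the second can make additional observations harmful. In Section 4 we characterize the parameters of a linear model for which optimal designs are always admissible. Sharp bounds for the loss are derived in Section 5. In Section 6 we prove inadmissibility in two of the models of Burghaus and Dette (2014), when a single regression parameter is of interest.

## 2 Admissible designs and non-informative priors

A design is a probability measure $\xi$ on a compact design space $\mathcal X$. The parameter $\theta=(\theta_1,\theta_2)$ varies in a *box* $\Theta=\Theta_1\times\Theta_2\subset\mathbb R^{k_1}\times\mathbb R^{k_2}$, that is, a compact rectangle with non-empty interior. Here $\theta_1$ is of interest, $\theta_2$ is a nuisance parameter, and $k=k_1+k_2$. The Fisher information $I(x,\theta)$ is assumed to be continuous. We put $M(\xi,\theta)=\int I(x,\theta)\,\xi(dx)$ and write $M_{22}$ for the block belonging to $\theta_2$.

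Unless stated otherwise, designs are *regular*, which means that $M(\xi,\theta)$ is positive definite for all $\theta\in\Theta$. The asymptotic generalized variance for estimating $\theta_1$ and its square root are

$$v(\xi,\theta)=\frac{|M_{22}(\xi,\theta)|}{|M(\xi,\theta)|},\qquad \sigma(\xi,\theta)=v(\xi,\theta)^{1/2}.$$

Let $p_\xi(\theta_2|\theta_1)$ be the density on $\Theta_2$ proportional to $|M_{22}(\xi,\theta)|^{1/2}$. Expectations and covariances with respect to this density are denoted by $E_\xi$ and $\mathrm{Cov}_\xi$; they are functions of $\theta_1$. The criterion of Burghaus and Dette (2014) is

$$\Phi_{BB}(\xi)=\int_{\Theta_1}\exp\{-E_\xi\log\sigma(\xi,\cdot)\}\,d\theta_1, \tag{2.1}$$

and its maximizers will be called *BB-optimal*. The Berger–Bernardo prior is $p_\xi(\theta)=p_\xi(\theta_1)p_\xi(\theta_2|\theta_1)$, where the density $p_\xi(\theta_1)$ is proportional to the integrand in (2.1).

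Definition (2.1) extends to finite measures, and $\log\Phi_{BB}(N\xi)-\frac{k_1}{2}\log(2\pi e)$ is the large sample approximation of the expected information about $\theta_1$ in $N$ observations. All our results concern the criterion (2.1) itself.

A design $\eta$ *dominates* $\xi$ if $v(\eta,\theta)\le v(\xi,\theta)$ for all $\theta$, with strict inequality for some $\theta$. It dominates $\xi$ *uniformly* if the inequality is strict for all $\theta$. A design which is not dominated is *admissible*.

A Bayesian $D_s$-optimal design, which minimizes $\int\log v(\xi,\theta)\,\pi(\theta)\,d\theta$, is admissible whenever the density $\pi$ is positive. A uniformly dominated design is not of this type for any prior. Likewise, a maximizer of the Jeffreys criterion $\int|M(\xi,\theta)|^{1/2}d\theta$ is admissible for the full parameter. For (2.1) the situation is different, as is indicated by the following rearrangement of the derivative in Theorem 2.3 of Burghaus and Dette (2014).

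**Lemma 2.1.** *Let $\xi_s$ be designs with $\xi_0=\xi$ such that $\partial_sM(\xi_s,\theta)$ is continuous in $(s,\theta)$. With all derivatives taken at $s=0$, define*

$$F=\partial_s\log v(\xi_s,\cdot),\qquad G=\partial_s\log|M(\xi_s,\cdot)|,\qquad \omega_\xi=1+\log\sigma(\xi,\cdot)-E_\xi\log\sigma(\xi,\cdot).$$

*Then*

$$\partial_sE_{\xi_s}\log v(\xi_s,\cdot)=E_\xi F+\tfrac12\mathrm{Cov}_\xi\big(F+G,\log v(\xi,\cdot)\big). \tag{2.2}$$

*If $G$ does not depend on $\theta$, then*

$$\partial_s\log\Phi_{BB}(\xi_s)=-\tfrac12\int_\Theta F\,\omega_\xi\,p_\xi\,d\theta. \tag{2.3}$$

**Proof.** Since $|M_{22}|=v|M|$, the logarithmic derivative of $p_{\xi_s}(\theta_2|\theta_1)$ is $\frac12\{F+G-E_\xi(F+G)\}$. This gives (2.2). For constant $G$ the right-hand side of (2.2) equals $E_\xi(F\omega_\xi)$, and (2.3) follows by differentiating (2.1). $\Box$

The function $\omega_\xi p_\xi$ integrates to one and takes the place of the prior, but it can be negative.

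## 3 Observations which lower the criterion

We say that a continuously differentiable function $\Delta$ on $\Theta$ has a *crossing* at an interior point $\theta^0$ if $\Delta(\theta^0)=0$, $\nabla\Delta(\theta^0)\ne0$, and $\Delta$ vanishes identically on none of the sets $\{\theta_1\}\times\Theta_2$. The next lemma is the main tool of this section and of Section 4. We use the convention $0\log0=0$.

**Lemma 3.1.** *Let $P_\varepsilon$ and $Q_\varepsilon$ be polynomials in $\varepsilon$ whose coefficients are nonnegative continuous functions on $\Theta$. Assume that $Q_0>0$ and that $P_\varepsilon>0$ for $\varepsilon>0$. Assume further that $P_0=\Delta^2$, where $\Delta$ has a crossing at $\theta^0$, and that the coefficient of $\varepsilon$ in $P_\varepsilon(\theta^0)$ is positive. Put $r_\varepsilon=P_\varepsilon^{1/2}$. Then*

$$\Psi(\varepsilon)=\int_{\Theta_1}\exp\left\{\frac{\int r_\varepsilon\log(Q_\varepsilon^{1/2}/r_\varepsilon)\,d\theta_2}{\int r_\varepsilon\,d\theta_2}\right\}d\theta_1$$

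*is continuous on $[0,1]$, and $\Psi'(\varepsilon)\to+\infty$ as $\varepsilon\downarrow0$.*

**Proof.** Denote the integrand by $\phi$ and put $Z=\int r_\varepsilon\,d\theta_2$. Both functions are positive and continuous on $[0,1]\times\Theta_1$. For $\varepsilon>0$, with a dot indicating the derivative in $\varepsilon$,

$$\Psi'(\varepsilon)=\int_\Theta\frac{\phi}{Z}\left[\frac{\dot P_\varepsilon}{2r_\varepsilon}\Big(\log\frac{Q_\varepsilon^{1/2}}{r_\varepsilon}-1-\log\phi\Big)+\frac{r_\varepsilon\dot Q_\varepsilon}{2Q_\varepsilon}\right]d\theta .$$

Since $\dot P_\varepsilon$ and $\dot Q_\varepsilon$ are nonnegative, there is a constant $C$ such that

$$\Psi'(\varepsilon)\ge\int_\Theta\frac{\phi\,\dot P_\varepsilon}{2Zr_\varepsilon}\Big(\log\frac1{r_\varepsilon}-C\Big)\,d\theta .$$

The last integrand can be negative only where $r_\varepsilon>e^{-C}$, and there it is bounded uniformly in $\varepsilon$. On a small neighbourhood $U$ of $\theta^0$, and for small $\varepsilon$, it is at least $c/r_\varepsilon$ with a constant $c>0$. By monotone convergence, $\int_Ur_\varepsilon^{-1}d\theta\to\int_U|\Delta|^{-1}d\theta$. This limit is infinite, because $\Delta$ can be used as a coordinate near $\theta^0$. $\Box$

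Consider a model with *scalar response*, by which we mean that $I(x,\theta)=f(x,\theta)f(x,\theta)^T$ with $f(x,\cdot)$ continuously differentiable. Let $f_2$ consist of the last $k_2$ components of $f$.

**Theorem 3.1.** *Assume that $f(x_1,\theta),\dots,f(x_{k_2},\theta)$ are linearly independent for every $\theta$, and that*

$$\Delta(\theta)=\det\big(f_2(x_1,\theta),\dots,f_2(x_{k_2},\theta)\big)$$

*has a crossing. Then, for every regular finite measure $\mu$, the function*

$$N\mapsto\Phi_{BB}\big(\mu+N(\delta_{x_1}+\dots+\delta_{x_{k_2}})\big)$$

*is strictly decreasing for all sufficiently large $N$.*

**Proof.** Let $B$ be the matrix with columns $f(x_i,\theta)$, let $B_2$ be its lower $k_2\times k_2$ block, and put $M=M(\mu,\theta)$ and $\varepsilon=1/N$. The two determinants in the criterion, multiplied by $\varepsilon^{k_2}$, are

$$P_\varepsilon=|M_{22}|\,\big|\varepsilon I_{k_2}+B_2^TM_{22}^{-1}B_2\big|,\qquad Q_\varepsilon=|M|\,\big|\varepsilon I_{k_2}+B^TM^{-1}B\big|.$$

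The common factor cancels in (2.1), so the criterion equals $\Psi(\varepsilon)$. Both polynomials have nonnegative coefficients, $Q_0>0$ and $P_0=\Delta^2$. At the crossing $\nabla\Delta\neq0$, so the adjugate of $B_2$ does not vanish and $B_2$ has rank $k_2-1$. Hence the linear coefficient of $P_\varepsilon(\theta^0)$ is positive, and Lemma 3.1 applies. $\Box$

**Example 3.1.** In the EMAX model the response is normal with unit variance and mean

$$\alpha+\frac{\theta_1x}{x+t}. \tag{3.1}$$

Let the maximum effect $\theta_1>0$ be of interest, so that $\theta_2=(\alpha,t)$. As in Burghaus and Dette (2014), take $\mathcal X=[0,4]$ and $t\in[1,6]$. For the doses $1$ and $4$ the two gradients are linearly independent, and

$$\Delta(\theta)=\frac{3\theta_1(4-t^2)}{(1+t)^2(4+t)^2}$$

has a crossing at $t=2$. Whatever the initial experiment, from some point on every further pair of observations at these doses lowers the criterion.

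## 4 Admissibility in linear models

Now let the response be normal with unit variance and mean $g(x)^T\beta$, where $g:\mathcal X\to\mathbb R^k$ is continuous. The parameter of interest may be a nonlinear function of $\beta$. We write $\beta=\beta(\theta)$ and assume that this map is one-to-one and twice continuously differentiable, with nonsingular Jacobian $J=(J_1,J_2)$. Let $D$ consist of the first $k_1$ rows of $J^{-1}$, and put $A=A(\xi)=\int gg^Td\xi$. Then

$$M=J^TAJ,\qquad v=|DA^{-1}D^T|,\qquad |M_{22}|=v\,|A|\,(\det J)^2 .$$

If $\nu(\theta_2|\theta_1)$ denotes the density proportional to the absolute value of $\det J$, it follows that

$$\Phi_{BB}(\xi)=\int_{\Theta_1}\exp\left\{-\frac{\int\sigma\log\sigma\;\nu\,d\theta_2}{\int\sigma\,\nu\,d\theta_2}\right\}d\theta_1\ \le\ \int_{\Theta_1}\frac{d\theta_1}{\int\sigma\,\nu\,d\theta_2}, \tag{4.1}$$

where the last step is Jensen's inequality. The first integrand is the reciprocal of a mean of $\sigma$ of the type introduced by Gini (1938), and such means are known not to be monotone in general. The following result determines exactly when this affects the design problem.

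**Theorem 4.1.** *The following statements are equivalent.*

*(a) Every level set $\beta(\{\theta_1\}\times\Theta_2)$ lies in an affine subspace of dimension $k_2$.*

*(b) For every box $\Theta'\subset\Theta$, the criterion with parameter space $\Theta'$ is a nondecreasing function of $A$ in the Loewner order.*

*(c) For every box $\Theta'\subset\Theta$ and every choice of $\mathcal X$ and $g$, all BB-optimal designs are admissible.*

*If (a) fails, there are a box and a design space of $k$ points for which BB-optimal designs exist and each of them is uniformly dominated.*

**Proof.** If (a) holds, then $J_2(\theta)=H(\theta_1)C(\theta)$ with a $k\times k_2$ matrix $H$ and a square matrix $C$. Thus $|M_{22}|=|H^TAH|(\det C)^2$, and $p_\xi(\theta_2|\theta_1)$ is a positive density which does not depend on $\xi$. This gives (b) and (c). For the rest of the proof, assume that (a) fails.

*Choice of a basis.* Let $\partial_u$ denote the derivative with respect to $\theta_2$ in the direction $u$. We claim that $D\,\partial_u^2\beta\ne0$ at some interior point $\theta^0$ for some $u$. Otherwise, by polarization, all second derivatives of $\beta$ with respect to $\theta_2$ would lie in $\ker D=\operatorname{range}J_2$. For any fixed vector $y$, the row $y^TJ_2$ would then solve a homogeneous linear differential equation along each segment in $\Theta_2$. A vector normal to a level set at one point would be normal to it everywhere, which is (a).

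Put $e_1=\partial_u\beta(\theta^0)$. From the identity $D\,\partial_u\beta\equiv0$ we obtain

$$D(\theta^0)e_1=0,\qquad z:=\partial_uD(\theta^0)\,e_1=-D(\theta^0)\,\partial_u^2\beta(\theta^0)\ne0 .$$

Since $D(\theta^0)$ has rank $k_1$, a generic completion to a basis $e_1,\dots,e_k$ makes any $k_1$ of the vectors $z,D(\theta^0)e_2,\dots,D(\theta^0)e_k$ linearly independent. For a set $S$ of $k_1$ indices, let $d_S(\theta)=\det(D(\theta)e_i)_{i\in S}$, and put $\Delta=d_{\{1,\dots,k_1\}}$. Then $\Delta(\theta^0)=0$ and

$$\partial_u\Delta(\theta^0)=\det\big(z,D(\theta^0)e_2,\dots,D(\theta^0)e_{k_1}\big)\ne0 .$$

We take as parameter space a box around $\theta^0$ on which $\partial_u\Delta$ and all $d_S$ with $1\notin S$ have no zeros. On this box $\Delta$ has a crossing.

*Failure of (b).* If $A^{-1}=\sum_ic_ie_ie_i^T$, the Cauchy–Binet formula gives

$$v=v_c=\sum_Sd_S^2\prod_{i\in S}c_i .$$

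Let $\mathcal C=[1,\infty)^{k_1}\times[0,\infty)^{k_2}$ and $S_j=\{2,\dots,k_1\}\cup\{j\}$. For $c\in\mathcal C$ we have

$$v_c\ge c_i\Delta^2\quad(i\le k_1),\qquad v_c\ge c_j\frac{\partial v_c}{\partial c_j}\ge c_jd_{S_j}^2\quad(j>k_1). \tag{4.2}$$

Hence (4.1) defines a positive continuous function $\Phi(c)$ on $\mathcal C$, which tends to $0$ as $\|c\|\to\infty$.

Let $c(\varepsilon)$ have its first $k_1$ coordinates equal to $1$ and the others equal to $\varepsilon$. Lemma 3.1 applies with $P_\varepsilon=(\det J)^2v_{c(\varepsilon)}$ and $Q_\varepsilon=(\det J)^2$. It shows that $\Phi(c(\varepsilon))$ is strictly increasing for small $\varepsilon$, although $A$ decreases. Thus (b) fails. We fix an $\varepsilon>0$ with $\Phi(c(\varepsilon))>\Phi(c(0))$.

*Failure of (c).* Let $e_1^*,\dots,e_k^*$ be the dual basis. Take $\mathcal X=\{1,\dots,k\}$, with $g(i)=e_i^*$ for $i\le k_1$ and $g(j)=be_j^*$ for $j>k_1$, where $b$ is large. Weights $w_1,\dots,w_k$ give $c_i=1/w_i$ and $c_j=1/(b^2w_j)$. The regular designs therefore correspond to the closed subset of $\mathcal C$ defined by

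$$\sum_{i\le k_1}c_i^{-1}+b^{-2}\sum_{j>k_1}c_j^{-1}=1,$$

and BB-optimal designs exist. As $b\to\infty$, the point $k_1c(\varepsilon)$ is a limit of feasible points. The lower limit of the optimal values is thus at least $k_1^{-k_1/2}\Phi(c(\varepsilon))$, and the optimal points remain bounded.

Any accumulation point $c$ of optimal points satisfies $\sum_{i\le k_1}c_i^{-1}\le1$, and hence $c_1\cdots c_{k_1}\ge k_1^{k_1}$. If its last $k_2$ coordinates vanished, we would have

$$\Phi(c)=(c_1\cdots c_{k_1})^{-1/2}\,\Phi(c(0))\le k_1^{-k_1/2}\,\Phi(c(0)),$$

a contradiction. Consequently there is a $\delta>0$ such that, for large $b$, every optimal design $\xi$ has $\|c\|\le1/\delta$ and $c_j\ge\delta$ for some $j>k_1$. For this $j$ and $\xi_s=(1-s)\xi+s\delta_j$, homogeneity of $v_c$ and (4.2) yield

$$\partial_s\log v(\xi_s,\theta)\big|_{s=0}=k_1-\frac{c_j}{w_jv_c}\frac{\partial v_c}{\partial c_j}\le k_1-b^2\delta^2\,\frac{d_{S_j}^2}{v_c}.$$

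For large $b$ this is negative on the whole box. Then $\xi_s$ dominates $\xi$ uniformly for small $s>0$. $\Box$

Condition (a) holds for linear functions of $\beta$ and for ratios of such functions, as in calibration. It fails for the product of two normal means considered by Berger and Bernardo (1989), and for the length of $\beta$. In the latter case inadmissibility already occurs on the most familiar design space.

**Example 4.1.** Consider the straight line $\beta_1+\beta_2x$ on $[-b,b]$, where $\beta=\theta_1(\cos\theta_2,\sin\theta_2)^T$ and $\Theta=[1,2]\times[0,\pi]$. Here $D=(\cos\theta_2,\sin\theta_2)$ and $\nu$ is uniform. Let $\lambda_1\le\lambda_2$ be the eigenvalues of $A$. By periodicity in $\theta_2$,

$$\Phi_{BB}(\xi)=\lambda_1^{1/2}\,\Psi(\lambda_1/\lambda_2),$$

where $\Psi$ is the function of Lemma 3.1 for $P_\varepsilon=\cos^2\theta_2+\varepsilon\sin^2\theta_2$ and $Q_\varepsilon=1$. By that lemma, the smallest maximizer $\varepsilon_0$ of $\Psi$ on $[0,1]$ is positive. Moreover, $\lambda_1\le A_{11}=1$, and equality forces $A=\operatorname{diag}(1,\lambda_2)$.

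It follows that for every $b>\varepsilon_0^{-1/2}$ the design with equal masses at $\pm\varepsilon_0^{-1/2}$ is BB-optimal, and that every BB-optimal design has $A=\operatorname{diag}(1,\lambda_2)$ with $\lambda_2\le1/\varepsilon_0$. The design with equal masses at $\pm b$ has $A=\operatorname{diag}(1,b^2)$. It dominates all BB-optimal designs, even in the Loewner order. Their efficiency at $\theta_2=\pi/2$ is at most $1/(\varepsilon_0b^2)$, which tends to zero as $b$ grows.

## 5 Sharp bounds for the loss of efficiency

We measure the extent to which a design is dominated by

$$\Gamma(\xi)=\sup_\eta\,\min_{\theta\in\Theta}\frac{v(\xi,\theta)}{v(\eta,\theta)} .$$

For $k_1=1$ this is the factor by which the sample size could be reduced without increasing the asymptotic variance at any $\theta$. It will be bounded in terms of

$$\ell(\xi)=\max_{\theta_1,\theta_2,\theta_2'}\log\frac{\sigma(\xi,\theta_1,\theta_2)}{\sigma(\xi,\theta_1,\theta_2')},$$

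which is the quantity $\log R$ of the abstract and can be computed from $\xi$ alone. An *allocation problem* is a model with scalar response whose design space consists of $k$ points. This covers the comparison of a saturated design with other designs on the same support.

**Theorem 5.1.** *Let $\xi$ be BB-optimal, and assume that $\ell(\xi)\le\ell$.*

*(1) In every model, $\Gamma(\xi)\le e^{2\ell}$.*

*(2) In a linear model or an allocation problem with $\ell\le1$, the function $\omega_\xi p_\xi$ is a positive density, and $\xi$ is Bayesian $D_s$-optimal with respect to it. In particular, $\xi$ is admissible.*

*(3) In an allocation problem with $k_1=1$ and $\ell>1$,*

$$\Gamma(\xi)\le\frac{(1+\ell)^2}{4\ell}.$$

**Proof.** If $v(\eta,\cdot)\le v(\xi,\cdot)/K$, then for every $\theta_1$

$$E_\eta\log\sigma(\eta,\cdot)\le E_\xi\log\sigma(\xi,\cdot)+\ell-\tfrac12\log K .$$

Optimality of $\xi$ forces $K\le e^{2\ell}$, which proves (1).

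In the situation of (2), $|M(\xi,\theta)|$ is a function of $\xi$ times a function of $\theta$, so that (2.3) applies. For $\xi_s=(1-s)\xi+s\eta$ it gives $\int F\omega_\xi p_\xi\,d\theta\ge0$. The function $\log v$ is convex in the design [see Pukelsheim (2006)], and hence $F\le\log v(\eta,\cdot)-\log v(\xi,\cdot)$. Finally $\omega_\xi>0$, because a non-constant continuous function has a mean strictly below its maximum under a positive density. These three facts prove (2).

For (3), define $a_i(\theta)$ by $\sum_ia_if(x_i,\theta)=(1,0,\dots,0)^T$. A design with weights $w_i$ has

$$v(\xi,\theta)=\sum_ia_i(\theta)^2/w_i . \tag{5.1}$$

Put $s_i=a_i^2/(w_iv)$. The measure $(1-s)\xi+s\delta_{x_i}$ is a regular design for small $s$ of either sign, and the corresponding $F$ is $1-s_i/w_i$. Thus (2.3) yields $\int s_i\omega_\xi p_\xi\,d\theta=w_i$. If $\eta$ has weights $w_i'$ and $v(\eta,\cdot)\le v(\xi,\cdot)/K$, the Cauchy–Schwarz inequality gives

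$$1\le\sum_i\frac{w_i^2}{w_i'}=\int\frac{v(\eta,\theta)}{v(\xi,\theta)}\,\omega_\xi p_\xi\,d\theta\le\frac1K\int\max(\omega_\xi,0)\,p_\xi\,d\theta .$$

For fixed $\theta_1$ write $\omega_\xi=1+X-\mu$, where $X=\log\sigma-\min_{\theta_2}\log\sigma\in[0,\ell]$ and $\mu=E_\xi X$. If $\mu\le1$, then $E_\xi\max(\omega_\xi,0)=1$. If $\mu>1$, convexity gives $\max(\omega_\xi,0)\le(1+\ell-\mu)X/\ell$, and therefore

$$E_\xi\max(\omega_\xi,0)\le\frac{\mu(1+\ell-\mu)}{\ell}\le\frac{(1+\ell)^2}{4\ell}.\qquad\Box$$

**Theorem 5.2.** *The bound in Theorem 5.1(1) is sharp for every $\ell>0$. The bound in (3) is sharp for every $\ell>1$, already for the allocation of observations to two normal samples. In particular, the threshold $\ell=1$ in (2) cannot be raised.*

**Proof.** For (1), let $1<K<e^{2\ell}$, $\mathcal X=\{0,1\}$ and $\Theta=[0,1]^2$. An observation at $x$ consists of two independent variables with distributions $N(\theta_1,K^{-x}e^{2\ell\theta_2})$ and $N(m_x(\theta_2),1)$, where $m_0'=e^{n(1-\theta_2)}$ and $m_1'=e^{n(2+\theta_2)}$. If $\xi$ has mass $w$ at $1$, then

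$$v=\frac{e^{2\ell\theta_2}}{1+(K-1)w},\qquad M_{22}=2\ell^2+(1-w)(m_0')^2+w(m_1')^2 .$$

Thus $\ell(\xi)=\ell$ and $\log\Phi_{BB}(\xi)=\frac12\log\{1+(K-1)w\}-\ell E_\xi\theta_2$, which is continuous in $w\in[0,1]$. As $n\to\infty$, we have $E_\xi\theta_2\to0$ for $w=0$, while $E_\xi\theta_2\to1$ uniformly in $w\ge e^{-n}$. Since $\frac12\log K<\ell$, optimal designs have $w<e^{-n}$ for large $n$. Comparison with $\delta_1$ gives $\Gamma(\xi)\ge K-o(1)$.

For (3), put

$$\kappa=\frac{4\ell}{(1+\ell)^2}<1,\qquad q=\frac{1+\ell}{2\ell}<1 .$$

Given $\varepsilon>0$ and a smooth function $\chi:[0,1]\to[0,1]$, define

$$a=e^{\ell\chi}\Big(\sqrt\kappa\,\chi,\ \sqrt{\varepsilon(1-\kappa\chi^2)}\Big)^T,\qquad \gamma'=e^{-\ell\chi}(-a_2,a_1)^T,\qquad \beta(\theta)=\gamma(\theta_2)+\theta_1\frac{a(\theta_2)}{\|a(\theta_2)\|^2}.$$

The two samples have means $\beta_1,\beta_2$ and unit variance, and $\Theta=[0,\delta]\times[0,1]$. At $\theta_1=0$ we have $D=a^T$ and $\det J=e^{-\ell\chi}$. As $\gamma_1'<0$, the assumptions of Section 4 hold for small $\delta$.

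We first consider the level set $\theta_1=0$. For weights $w$ and $1-w$, put

$$y^2=\frac{\varepsilon w}{1-w},\qquad \rho^2=\kappa\chi^2+(1-\kappa\chi^2)y^2\qquad(y,\rho>0).$$

Then $\sigma=w^{-1/2}e^{\ell\chi}\rho$, the conditional prior is proportional to $\rho$, and

$$E_\xi\log\sigma=\tfrac12\log(1+\varepsilon/y^2)+h_\chi(y),\qquad h_\chi(y)=\frac{\int\rho\,(\ell\chi+\log\rho)\,d\theta_2}{\int\rho\,d\theta_2}. \tag{5.2}$$

Let $\varepsilon\to0$, and let $\chi$ tend almost everywhere to the indicator of $[0,q]$. Then $h_\chi$ converges, uniformly on bounded subsets of $[0,\infty)$, to

$$h(y)=\frac{qr(\ell+\log r)+(1-q)y\log y}{qr+(1-q)y},\qquad r=\sqrt{\kappa+(1-\kappa)y^2}.$$

Note that $h(1)=q\ell$, that $q(1+\ell-q\ell)=1/\kappa$, and that $(1-q)(1-q\ell)=-(1-\kappa)/\kappa$. Applying the inequality $x\log x\ge x-1$ to $r$ and $y$, we obtain

$$\{qr+(1-q)y\}\{h(y)-h(1)\}\ge\frac{r-\kappa-(1-\kappa)y}{\kappa}.$$

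The right-hand side is positive for $y\ne1$, because a quadratic mean exceeds the corresponding arithmetic mean. So $y=1$ is the unique minimizer of $h$ on $[0,\infty)$.

The first term in (5.2) is nonnegative and tends to zero at $y=1$, and $h_\chi(y)\ge\log(y\sqrt{1-\kappa})$. Hence the minimizers of (5.2) tend to $1$. For these minimizers $w\to1$ and $\rho\to1$ uniformly, so that

$$v(\xi,0,\theta_2)=e^{2\ell\chi}(1+o(1)).$$

On the other hand, the design $\eta$ with weights $1-\sqrt\varepsilon$ and $\sqrt\varepsilon$ satisfies

$$v(\eta,0,\theta_2)\le e^{2\ell\chi}(\kappa+o(1)).$$

It remains to pass from the level set to the box. Fix $\varepsilon$ and $\chi$, and let $\delta\to0$. Then $\Phi_{BB}/\delta$ converges, locally uniformly in $w\in(0,1)$, to the value of $\exp\{-E_\xi\log\sigma\}$ at $\theta_1=0$. By (4.1) it is bounded by a fixed multiple of $\min(w,1-w)^{1/2}$. Thus BB-optimal designs exist, and they accumulate only at minimizers of (5.2).

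Choosing $\delta$ small enough for each $\varepsilon$ and $\chi$, we obtain BB-optimal designs with $\ell(\xi)\le\ell+o(1)$ and $\Gamma(\xi)\ge1/\kappa-o(1)$. Starting from a slightly smaller value of $\ell$ removes the first error term. $\Box$

## 6 Polynomial regression and the EMAX model

In nonlinear models with free support points the function $G$ in (2.2) depends on $\theta$, and no threshold protects the optimal design. We show this for two models on $\mathcal X=[0,b]$.

**(P)** The response is normal with mean $\sum_{j=0}^n\beta_jx^j$ and variance $\tau e^{tx}$, where $n\ge2$ and $\tau>0$. The parameter of interest is $\theta_1=\beta_n$.

**(E)** The response follows the EMAX model (3.1), and the maximum effect $\theta_1>0$ is of interest.

In both cases $t\in[t_0-\varepsilon,t_0+\varepsilon]$, and the other parameters vary in arbitrary compact intervals.

**Theorem 6.1.** *Let $t_0$ be arbitrary in model (P), and let $t_0>b/2$ in model (E). For all sufficiently small $\varepsilon>0$, BB-optimal designs exist and each of them is uniformly dominated.*

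**Proof.** In the two models, respectively, put

$$g(x,t)=e^{-tx/2}(x^n,1,\dots,x^{n-1})^T,\qquad g(x,t)=\Big(\frac{x}{x+t},\,1,\,\frac{x}{(x+t)^2}\Big)^T.$$

Let $m\ge3$ be the dimension of $g$, and let $A(\xi,t)=\int gg^Td\xi$. A design is regular if and only if it has at least $m$ support points.

In (P) the information matrix consists of the block $A/\tau$ and a block for $(\tau,t)$ with determinant $\mathrm{Var}_\xi(x)/(4\tau^2)$. In (E) it arises from $A$ by multiplying the last row and column by $-\theta_1$. After omitting factors which do not involve the design, we may therefore put $v(\xi,t)=(A(\xi,t)^{-1})_{11}$. The BB-optimal designs then minimize

$$L_\varepsilon(\xi)=\int_{t_0-\varepsilon}^{t_0+\varepsilon}\log v(\xi,t)\,p_\xi(t)\,dt,\qquad p_\xi(t)\propto\big(v(\xi,t)\,|A(\xi,t)|\big)^{1/2}.$$

For any design, regular or not, let $W(\xi,t)=\min\{z^TA(\xi,t)z: z_1=1\}$. This function is upper semicontinuous in $(\xi,t)$, and it equals $1/v$ for regular designs. Its maximizers at $t=t_0$ are called locally optimal. For a design with $m$ points, $v$ has the form (5.1) with functions $a_i(t)$.

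*Step 1.* We show that every locally optimal design has exactly $m$ support points $x_1<\dots<x_m$, and that the following properties hold at $t_0$:

(i) $\partial_tv>0$;

(ii) no nontrivial linear combination of $a_1^2,a_2^2,a_3^2$ has a zero of order three or more;

(iii) $\partial_t\partial_{x_2}\log|A|\ne0$.

In (P), designs with at most $n$ points have $W=0$. For a locally optimal design, the equivalence theorem for $c$-optimality [see Pukelsheim (2006)] gives a monic polynomial $q$ of degree $n$ with $q(x)^2\le We^{t_0x}$ on $[0,b]$ and equality on the support. By Rolle's theorem, $q^2-We^{t_0x}$ has at most $2n+1$ real zeros, counted with multiplicity. Interior support points count twice, so there are exactly $n+1$ support points. Now

$$a_i^2=\frac{e^{tx_i}}{\prod_{j\ne i}(x_i-x_j)^2},\qquad \partial_t\log|A|=-\sum_ix_i,$$

and (i)–(iii) follow.

In (E) we use the Chebyshev argument of Hoel and Levine (1964). Put $u=x/(x+t_0)$ and $U=b/(b+t_0)$. The functions $z^Tg(x,t_0)$ are the polynomials $q(u)$ of degree at most two, and $z_1=q(1)-q(0)$. The polynomial $q^*(u)=1-8u/U+8u^2/U^2$ is bounded by $1$ in modulus on $[0,U]$. With $\zeta=q^*(1)-q^*(0)>0$, it follows that $W\le\zeta^{-2}$. Equality requires the support to be contained in

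$$x_1=0,\qquad x_2=\frac{bt_0}{b+2t_0},\qquad x_3=b .$$

For these points,

$$a_1=\frac{t^2-bx_2}{bx_2},\qquad a_2=-\frac{(x_2+t)^2}{x_2(b-x_2)},\qquad a_3=\frac{(b+t)^2}{b(b-x_2)} .$$

The assumption $t_0>b/2$ is equivalent to $a_1(t_0)>0$. The signs of the $a_i(t_0)$ thus agree with the values $1,-1,1$ of $q^*$, and $\zeta=\sum_i|a_i(t_0)|$. The weights $|a_i(t_0)|/\zeta$ attain the bound. As no $a_i(t_0)$ vanishes, a design on only two of the three points has $W=0$.

Property (i) holds because each $|a_i|$ has a positive derivative at $t_0$. Since $a_1=-a_2-a_3$, the three squares span the same space as $a_3^2$, $a_3^2\varrho$ and $a_3^2\varrho^2$, where $\varrho=a_2/a_3$. As $\varrho'\ne0$, this gives (ii). Finally, a Vandermonde determinant yields $\partial_t\partial_{x_2}\log|A|=4/(x_2+t)^2$, which is (iii).

*Step 2.* Fix a locally optimal design $\bar\xi$. If $L_\varepsilon(\xi)\le L_\varepsilon(\bar\xi)$, then $\max_tW(\xi,t)\ge\min_tW(\bar\xi,t)$, where $t$ ranges over $[t_0-\varepsilon,t_0+\varepsilon]$. By upper semicontinuity, every weak accumulation point of such designs as $\varepsilon\to0$ is locally optimal.

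The locally optimal designs form a compact subset of the open set of regular designs. For small $\varepsilon$, the set $\{L_\varepsilon\le L_\varepsilon(\bar\xi)\}$ therefore lies in a fixed compact set of regular designs, on which $L_\varepsilon$ is continuous. Hence BB-optimal designs exist.

*Step 3.* Suppose that, along a sequence $\varepsilon\to0$, there are BB-optimal designs $\xi_\varepsilon$ which are not uniformly dominated. By Step 2 we may assume that they converge to a locally optimal design $\xi^*$, with support points $x_i$ and weights $w_i$.

For a design $\xi$ and a small vector $y\in\mathbb R^3$, let $\xi^y$ be obtained by reweighting $\xi$ with $1+y_1h_1+y_2h_2$, normalizing, and applying the map $x\mapsto x+y_3h_3(x)$. The functions $h_i$ are smooth, and $h_3$ has its support in $(0,b)$. They are chosen so that the only effect on $\xi^*$ is

$$(w_1,w_2,w_3,x_2)\mapsto(w_1+y_1,\ w_2+y_2,\ w_3-y_1-y_2,\ x_2+y_3).$$

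Let $F$ and $G$ be the derivatives at $s=0$ of $\log v(\xi^{sy},t)$ and $\log|A(\xi^{sy},t)|$. They are linear in $y$. Together with all their derivatives in $t$, they are continuous in $(\xi,t)$ near $(\xi^*,t_0)$.

For $\xi=\xi_\varepsilon$, choose a unit vector $y_\varepsilon$ such that the corresponding function $F_\varepsilon$ satisfies the two linear equations

$$F_\varepsilon'(t_0)=F_\varepsilon''(t_0)=0 .$$

Passing to a subsequence, let $y_\varepsilon\to y$, and let $F$ and $G$ belong to $(\xi^*,y)$. Then $F'(t_0)=F''(t_0)=0$, and $F(t_0)=0$ by local optimality. If $y_3$ were zero, then $vF$ would be a nontrivial linear combination of $a_1^2,a_2^2,a_3^2$ by (5.1), contrary to (ii). Thus $y_3\ne0$. The weights enter $\log|A|$ only through $\sum_i\log w_i$, and so (i) and (iii) give

$$c:=G'(t_0)\,\partial_t\log v(\xi^*,t_0)\ne0 .$$

The parameter $s$ may have either sign. Therefore (2.2) and the optimality of $\xi_\varepsilon$ imply

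$$E_{\xi_\varepsilon}F_\varepsilon+\tfrac12\mathrm{Cov}_{\xi_\varepsilon}\big(F_\varepsilon+G_\varepsilon,\log v(\xi_\varepsilon,\cdot)\big)=0 .$$

The density $p_{\xi_\varepsilon}$ equals $(1+O(\varepsilon))/(2\varepsilon)$, so the variance of $t$ is $\varepsilon^2/3+O(\varepsilon^3)$. By Taylor's formula the covariance is $(c+o(1))\varepsilon^2/3$, while $F_\varepsilon(t)=F_\varepsilon(t_0)+O(\varepsilon^3)$. Consequently

$$F_\varepsilon(t)=-\frac{c+o(1)}{6}\,\varepsilon^2\qquad\text{uniformly in }t\in[t_0-\varepsilon,t_0+\varepsilon].$$

For small $\varepsilon$ this function has no zero in the interval. For small $s$ with the sign of $c$, the design $\xi_\varepsilon^{sy_\varepsilon}$ thus dominates $\xi_\varepsilon$ uniformly, which is a contradiction. $\Box$

The possible improvement in Theorem 6.1 vanishes as $\varepsilon\to0$, in contrast to the large losses in Example 4.1 and Theorem 5.2. We have not determined its size in (P) and (E) for wide intervals. In all cases admissibility is restored if the conditional prior in (2.1) is computed from one fixed regular design, in the spirit of the functional uniform prior of Bornkamp (2012). The prior of $\theta_1$ may still depend on the design being optimized.
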